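# A STORAGE THRESHOLD FOR MATRIX-FREE STEP COMPUTATIONS WITH NEARLY RANK-DEFICIENT JACOBIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much storage a matrix-free optimization method needs before it can improve on the worst-case cost of an unpreconditioned Krylov method. The task is to halve the residual of linearized constraints whose Jacobian has $n$ columns and condition number $\kappa$. Products with the Jacobian and its transpose have relative error at most $\eta>0$, and the errors may depend on earlier requests. Let $L=\lceil\ln(n\kappa)\rceil$. We prove that for every $\epsilon>0$ there is a constant $C$ such that, if $\min\{n,\kappa\}\ge(L/\eta)^C$, then every randomized solver with at most $n^2/(L/\eta)^C$ bits of storage needs $\kappa^{1-\epsilon}$ products in the worst case. The bound can far exceed $n$. It holds even if the storage is initialized, free of charge, with an arbitrary function of the exact Jacobian, so it covers every preconditioner that fits. If $\eta$ is small enough in terms of $\epsilon$, then a method with $O(nL^2)$ bits and no preconditioner uses $O(\kappa^{1+\epsilon})$ products, whatever the rank. For exact products, we show that a preconditioner of $S\ge n$ bits leaves $\min\{\kappa,n^2/S\}/L^{O(1)}$ products necessary, provided that this minimum exceeds a fixed power of $L$.

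**Key words.** large-scale optimization, matrix-free methods, rank deficiency, preconditioning, inexact matrix-vector products, lower complexity bounds

**AMS subject classifications.** 65F08, 65F10, 65Y20, 68Q17, 90C06, 90C30

## 1. Introduction.

Algorithms for large problems of the form

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0\tag{1.1}$$

spend much of their effort on linear systems that involve the constraint Jacobian. A factorization of this matrix has a cost that is largely insensitive to conditioning, but it may need storage of order $n^2$. Matrix-free methods keep a few vectors and use the Jacobian only through products, and they slow down as it approaches rank deficiency. Curtis, Nocedal, and Wächter [6] showed that such a method can be globally convergent with no assumption on the rank. They gave no bound on the cost of its steps, and they ended by calling for effective preconditioners.

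Many devices lie between a few vectors and a full factorization, among them limited-memory preconditioners [15], recycled Krylov subspaces, and incomplete factorizations. Our aim is to find out how much storage any such device needs in order to improve the worst case.

We study the normal step. Given a Jacobian $A$ and a constraint value $c$, we seek $v$ with

$$\|c+Av\|\le\min_u\|c+Au\|+\tfrac12\|c\|.\tag{1.2}$$

If the nonzero singular values of $A$ lie in $[1/\kappa,1]$, then LSQR [17] achieves (1.2) with $O(\kappa)$ exact products. We allow each product a relative error $\eta$, as when it is the output of an inner iteration. (See [20] for Krylov methods with inexact products.) The solver may also begin with any preconditioner that fits in its storage, and it is not charged for computing or applying it.

The main result is as follows. Fix $\epsilon>0$, let $\eta>0$ be small enough in terms of $\epsilon$, and suppose that $\min\{n,\kappa\}\ge(L/\eta)^C$, where $L=\lceil\ln(n\kappa)\rceil$ and $C$ depends only on $\epsilon$. Then the optimal worst-case cost behaves as shown.

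| Storage in bits | Products per solve |
|---|---|
| anywhere from $CnL^2$ to $n^2/(L/\eta)^C$ | between $\kappa^{1-\epsilon}$ and $C\kappa^{1+\epsilon}$ |
| $Cn^2L$ or more | none |

Thus, for fixed $\eta$, storage leaves the exponent of $\kappa$ essentially unchanged until it is within a polylogarithmic factor of the size of the matrix. For positive definite systems the lower bound is $\kappa^{(1-\epsilon)/2}$, which approaches the exponent of the conjugate gradient method. For exact products we prove a smaller bound, of order $\min\{\kappa,n^2/S\}$ up to powers of $L$, against all preconditioners of $S\ge n$ bits.

Two lines of earlier work are close to ours. The first shows that Krylov rates are optimal among deterministic [16] and randomized [4, 5, 8, 18] algorithms. In particular, Dereziński, Epperly, and Meyer [8] and Shamir [18] prove that $\Omega(\kappa)$ products are needed for general systems. These results allow no preprocessing. They also require the dimension to exceed the number of products, since $n$ exact products reveal the matrix. In Theorem 3.1, $\kappa$ may be as large as $\exp(n^{\Omega(1)})$. Inexactness is essential in that range, because integer systems that can be read exactly are solvable in polynomial time and nearly linear space [12].

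The second line concerns storage. Lower bounds are known for regression from a stream of samples [19], for nonsmooth convex minimization [13, 14], and for convex feasibility with a separation oracle [1, 22]. The nearest is that of Blanchard [1], who shows that gradient descent is Pareto-optimal for feasibility problems. The exponent in his bound decreases to zero as the storage grows to $n^2$, or to $n^{5/4}$ for randomized algorithms. In our setting the oracle is nearly linear, preprocessing is free, and the exponent stays at its optimal value.

Several of our tools are borrowed. Cutting a computation into epochs and guessing the state at the start of each goes back to Borodin and Cook [3]. Counting independent near-null vectors comes from Marsden, Sharan, Sidford, and Valiant [13], and random layers with nested epochs come from [1]. Two further ingredients give the sharp exponent. One is a determinantal form of the Chebyshev bound, which holds for all adaptive procedures with overwhelming probability (Lemma 3.5). The other is a rule for the errors that hides the deep layers without serving the solver as extra storage (Lemma 3.10).

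In §2 we define the model and give a method that attains the upper bound. The lower bound is proved in §3. In §4 we treat problem (1.1) itself and exact products, and §5 discusses the limits of the results.

*Notation.* Norms are Euclidean or spectral unless marked. We write $\sigma_i(X)$ for the singular values of $X$, $X^+$ for its pseudoinverse, $\operatorname{vol}(X)=\det(X^TX)^{1/2}$, and $\ln_+=\max\{\ln,0\}$. The coordinate vectors are $e_i$. Throughout, $n,\kappa\ge2$ and $L=\lceil\ln(n\kappa)\rceil$.

## 2. A Storage Model and a Matrix-free Method.

Let $\mathcal A(n,\kappa)$ be the set of matrices $A\in\mathbb R^{t\times n}$, $t\le n$, whose nonzero singular values lie in $[1/\kappa,1]$. The rank is arbitrary. We normalize $\|c\|=1$.

**Accuracy condition.** *The answer $y$ to a request for $Aw$ must satisfy*

$$\|y-Aw\|\le\eta\|Aw\|,\tag{2.1}$$

*and likewise for $A^T$.*

An *error rule* chooses answers that satisfy (2.1), as a function of $A$, $c$, and the requests made so far. It does not see the solver's random numbers.

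**Definition 2.1.** *A solver with storage $S$ and cost $T$ starts in a state $z_0(A)\in\{0,1\}^S$, called its preconditioner. It has free access to $c$, to a step counter, and to a random seed of unlimited length. In each of $T$ steps it uses these and its state to request a product, and then uses the answer as well to choose its next state in $\{0,1\}^S$. It outputs $v$ as a function of its final state, $c$, and the seed. All of these maps are arbitrary measurable functions. The solver is* reliable *on a set of matrices if* (1.2) *holds with probability at least $2/3$ for every matrix in the set, every unit vector $c$, and every error rule.*

With $O(n^2L)$ bits one can store $A^+$ to within $1/(4n)$ in each entry, and then $T=0$ suffices. We next show that nearly linear storage gives almost the cost of LSQR, with an accuracy $\eta$ that does not depend on $\kappa$.

The method combines imaginary shifts [10], iterative refinement, and a recursion over scales in the spirit of [11]. Fix an integer $J\ge2$ and define

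$$H=\begin{bmatrix}0&A\\A^T&0\end{bmatrix},\qquad \alpha_j=8J^{1-j},\qquad H_j=H+\mathrm i\alpha_jI.$$

A product of $H$ with a complex vector takes four requests and has relative error at most $\eta$.

> **Algorithm SHIFT$(j,b)$**
>
> 1. If $j=0$, return $b/(\mathrm i\alpha_0)$. Otherwise set $x\leftarrow0$.
> 2. Repeat $J'=\lceil\log_4(16J)\rceil$ times:
>    - Obtain an inexact product $y\approx Hx$ and set $r\leftarrow b-y-\mathrm i\alpha_jx$.
>    - Repeat $3J$ times: set $u\leftarrow\text{SHIFT}(j-1,r)$, $x\leftarrow x+u$, and $r\leftarrow\mathrm i(\alpha_{j-1}-\alpha_j)u$.
> 3. Return $x$.

**Theorem 2.2.** *For every $\epsilon>0$ there are $\eta_0,C>0$ such that, for $\eta\le\eta_0$, some deterministic solver with no preconditioner is reliable on $\mathcal A(n,\kappa)$ and has $S\le CnL^2$ and $T\le C\kappa^{1+\epsilon}$.*

*Proof.* Let $\delta=1/(8J)$ and $\eta_0=\delta/8$. We show by induction that SHIFT$(j,b)$ returns $x$ with $\|b-H_jx\|\le\delta\|b\|$. For $j=0$ this follows from $\|H\|\le1$.

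In an inner step, write $H_{j-1}u=r-e$ with $\|e\|\le\delta\|r\|$, and let $r^+$ be the new value of $r$. Then $r-H_ju=r^++e$. Since $\alpha_{j-1}\|u\|\le\|H_{j-1}u\|$,

$$\|r^+\|\le(1-1/J)(1+\delta)\|r\|\le(1-7/(8J))\|r\|.$$

An inner loop that starts from $r_0$ therefore adds to $x$ a vector $\Delta x$ with

$$\|r_0-H_j\Delta x\|\le(e^{-21/8}+\tfrac17)\|r_0\|\le\tfrac14\|r_0\|.$$

Let $\varrho=\|b-H_jx\|\le\|b\|$ before this loop. The error in $r_0$ is at most $\eta\|Hx\|\le\eta\|H_jx\|\le2\eta\|b\|$, so the next value of $\varrho$ is at most $\varrho/4+\frac52\eta\|b\|$. After $J'$ passes, $\varrho\le(\frac\delta2+\frac{10}3\eta)\|b\|\le\frac{11}{12}\delta\|b\|$, which completes the induction.

Now take $b=(-c,0)$ and the least $j$ with $\alpha_j\le1/(4\kappa)$. With $e=b-H_jx$ we have

$$b-Hx=\mathrm i\alpha_jH_j^{-1}b+HH_j^{-1}e.$$

Splitting $b$ along the null space and range of $H$ bounds the norm of the right-hand side by $\min_u\|c+Au\|+\alpha_j\kappa+\delta$. Hence the real part of the second block of $x$ satisfies (1.2).

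The costs satisfy $T_0=0$ and $T_j\le J'(4+3JT_{j-1})$. Thus $T_j\le(4JJ')^j$, where $j\le2+\log_J(32\kappa)$. This is $O(\kappa^{1+\epsilon})$ once $J$ is so large that $\log_J(4J')\le\epsilon$.

For the storage, normalize each nonzero $b$ on entry. A call then makes $O(1)$ updates to vectors of norm $O(\kappa)$, with constants that depend on $J$. The slack $\delta/12$ allows these vectors to be rounded to $O(L)$ bits per entry, and $O(L)$ calls are active at any time. □

## 3. Lower Bound Analysis.

This section is devoted to the following theorem.

**Theorem 3.1.** *For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Let $\eta\in(0,1]$ and suppose that*

$$\min\{n,\kappa\}\ge(L/\eta)^C\quad\text{and}\quad S\le n^2/(L/\eta)^C.$$

*Then every solver with storage $S$ that is reliable on the symmetric matrices in $\mathcal A(n,\kappa)$ has $T\ge\kappa^{1-\epsilon}$. Every such solver that is reliable on the symmetric positive definite ones has $T\ge\kappa^{(1-\epsilon)/2}$.*

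We treat the two cases together, with $\iota=1$ in the first and $\iota=2$ in the second. The hard matrix will be a sum of $d$ layers of decreasing size. Each layer multiplies the condition number by about $K^\iota$ and the cost by about $K$.

**Assumption 3.2.** *The dimension $n$ exceeds a sufficiently large absolute constant, $\eta\in(0,1]$, and the number $K$ and the integer $d\ge1$ satisfy*

$$L^{10}\le K\le n/L^7,\qquad S\le n^2/(KL^7),\qquad 2(K^\iota L^{13}/\eta)^d\le\kappa.$$

This assumption is in force until the proof of Theorem 3.1. Since $L\ge\ln n$, it makes $L$ large, and $o(\cdot)$ refers to $n\to\infty$ uniformly in the other parameters. Define

$$p=\lfloor n/L^3\rfloor,\quad m=\lfloor p/K\rfloor,\quad N=L^3m,\quad R=\lfloor K/L^4\rfloor,\quad \omega=\sqrt{p/(20n)}.$$

Then $d\ln K\le L$, $m\ge L^3$, $\omega\ge L^{-3/2}/7$, and

$$(R+3)N<mK/3\le p,\qquad S+N^2L^2=o(pm),\qquad NR^d\le e^L.\tag{3.1}$$

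### 3.1. A Single Layer.

Let $\mathcal I=\{s:K^{-1}\le|s|\le1\}$ if $\iota=1$, and $\mathcal I=[K^{-2},1]$ if $\iota=2$. The *nodes* are the points of $\mathcal I$ of the form $\pm K^{-\iota}(1+\omega/16)^i$ with $i=0,1,\dots$. Their number is $M=O(\omega^{-1}\ln K)$. Let $D$ be the diagonal matrix in which each node occurs $4p$ times. A *layer* is

$$B=G^TDG,$$

where $G\in\mathbb R^{4pM\times n}$ has independent $\mathcal N(0,1/n)$ entries. By a *near-null space* of $G$ we mean an $m$-dimensional subspace on which $\|Gx\|\le(\omega/300)\|x\|$.

We shall show that finding such a space takes about $K$ products per dimension. Two preliminary estimates are needed.

**Lemma 3.3.** *Let $Z\in\mathbb R^{4p\times Q}$, $Q\le p$, have independent $\mathcal N(0,1/n)$ entries, and let $\beta(Z)=\sum_i\ln_+(\omega/\sigma_i(Z))$. Then $\mathbb P(\beta(Z)\ge m)\le2e^{-2pm}$.*

*Proof.* Let $W=(nZ^TZ)^{-1}$, and let $\pi_r$ be the product of its $r$ largest eigenvalues. Let $\Theta\in\mathbb R^{Q\times r}$ be an independent standard Gaussian matrix. Its coordinates along the top $r$ eigenvectors of $W$ form a standard Gaussian $r\times r$ matrix $\Theta_0$ that is independent of $W$, and

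$$\pi_r\det(\Theta_0^T\Theta_0)\le\det(\Theta^TW\Theta).\tag{3.2}$$

By Gram–Schmidt, $\det(\Theta_0^T\Theta_0)$ and $\det(\Theta^T\Theta)$ are each a product of $r$ independent $\chi^2$ variables with between $1$ and $p$ degrees of freedom. By rotational invariance, $\det(\Theta^TW\Theta)/\det(\Theta^T\Theta)$ is independent of $\Theta$ and is distributed as the trailing $r\times r$ minor of $W$. That minor is the reciprocal of a product of $r$ independent $\chi^2$ variables with more than $3p$ degrees of freedom.

For $1\le k\le p$, the moment $\mathbb E(\chi_k^2)^p=k(k+2)\cdots(k+2p-2)$ lies between $p!$ and $(3p)^p$. For $k\ge3p$, we have $\mathbb E(\chi^2_k)^{-p}=[(k-2)(k-4)\cdots(k-2p)]^{-1}\le p^{-p}$. Taking $p$th moments in (3.2) gives $\mathbb E\pi_r^p\le(3^p/p!)^r\le(3e/p)^{pr}$.

Since $e^{2\beta(Z)}=\max_{r\ge0}(p/20)^r\pi_r$, we obtain $\mathbb Ee^{2p\beta(Z)}\le\sum_{r\ge0}(3e/20)^{pr}\le2$. Markov's inequality finishes the proof. □

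The second estimate carries a bound from a node to nearby points, even when a few singular values are large.

**Lemma 3.4.** *Let $U$ be strictly upper triangular and $\Phi(s)=(I-sU)^{-1}$. Suppose that $\sum_i\ln_+(\sigma_i(\Phi(s))/\Lambda)\le\beta$ for some $\Lambda\ge1$. Then, for $0\le\tau\le1/(8\Lambda)$ and every matrix $X$ with $m$ columns,*

$$\operatorname{vol}(\Phi(s+\tau s)X)\le2^me^{3\beta}\operatorname{vol}(\Phi(s)X).$$

*Proof.* Truncate the singular values at $\Lambda$ to write $\Phi(s)=\Phi_0+\Phi_1$, where $\|\Phi_0\|\le\Lambda$ and $\prod_i(1+\sigma_i(\Phi_1)/\Lambda)\le e^\beta$. For complex $\tau$ with $|\tau|\le1/(4\Lambda)$,

$$(I-(s+\tau s)U)\Phi(s)=I-\tau(\Phi(s)-I)=F_0F_1,$$

where $F_0=I-\tau(\Phi_0-I)$ and $F_1=I-\tau F_0^{-1}\Phi_1$. Here $\|F_0^{-1}\|\le2$ and $\sigma_i(F_1)\le1+\sigma_i(\Phi_1)/\Lambda$. Hence the product of any subset of the singular values of $F_1$ is at most $e^\beta$.

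The left-hand side has determinant one, so $\det F_1$ has no zero in the disk. Thus $\beta-\ln|\det F_1|$ is harmonic and nonnegative there, with value $\beta$ at the center. Harnack's inequality bounds it by $3\beta$ on the disk of half the radius, where therefore $|\det F_1|\ge e^{-2\beta}$. It follows that the $m$ smallest singular values of $F_1$ have product at least $e^{-3\beta}$. The result follows from $\Phi(s+\tau s)=F_1^{-1}F_0^{-1}\Phi(s)$. □

**Lemma 3.5.** *Suppose that a deterministic procedure adaptively chooses $Q<mK/3$ vectors $x$ and observes each product $Bx$ exactly. The probability that $\|G\|\le2$ and that the span of these vectors contains a near-null space of $G$ is at most $2Me^{-2pm}$.*

*Proof.* We may assume that the vectors $x_1,\dots,x_Q$ are orthonormal. Put $y_i=Gx_i$ and $V_i=[x_1,\dots,x_i]$, and let $\Pi_i$ be the orthogonal projector onto the span of $Dy_1,\dots,Dy_i$.

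At step $i$, reveal first $y_i$ and then $G^TDy_i=Bx_i$. Each observation is a linear function of $G$ whose coefficients are fixed by earlier observations. Given the first $i$ steps, the unobserved part $(I-\Pi_i)G(I-V_iV_i^T)$ is therefore distributed as the same compression of an independent copy of $G$. (This is Gaussian conditioning, as in [2].) Take independent vectors $\zeta_i\sim\mathcal N(0,I/n)$. Then the vectors

$$(I-\Pi_{i-1})y_i+\Pi_{i-1}\zeta_i,\qquad i=1,\dots,Q,$$

are independent $\mathcal N(0,I/n)$ vectors. Let $Z$ be the matrix that they form, and let $Y=GV_Q$.

Column $i$ of $Y-Z$ lies in the range of $\Pi_{i-1}$, so $Y=Z+DYU$ for a strictly upper triangular $U$. For the block of rows that belongs to a node $s$, this reads $Y_s(I-sU)=Z_s$. Hence, almost surely,

$$\Phi(s)=(I-sU)^{-1}=Z_s^+Y_s.\tag{3.3}$$

By Lemma 3.3, we have $\beta(Z_s)\le m$ at every node, except with probability $2Me^{-2pm}$. Assume this and $\|G\|\le2$. By (3.3), Lemma 3.4 applies at every node with $\Lambda=2/\omega$ and $\beta=m$.

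Suppose that $X\in\mathbb R^{Q\times m}$ has orthonormal columns and $\|YX\|\le\omega/300$. Then (3.3) gives $\operatorname{vol}(\Phi(s)X)\le(e/300)^m$ at every node. Every point of $\mathcal I$ equals $s+\tau s$ for a node $s$ and some $0\le\tau\le\omega/16$. Thus $P(s)=\det(X^T\Phi(s)X)$ satisfies

$$|P(s)|\le\operatorname{vol}(\Phi(s)X)\le(2e^4/300)^m\le e^{-m}\quad\text{on }\mathcal I.$$

Complete $X$ to an orthogonal matrix $[X,X']$. Since $\det(I-sU)=1$, Jacobi's identity for complementary minors gives $P(s)=\det(I-sX'^TUX')$. So $P$ is a polynomial of degree at most $Q$, and $P(0)=1$.

If $\iota=1$, replace $P$ by its even part, regarded as a polynomial in $s^2$. In both cases we now have a polynomial of degree at most $Q$ that equals one at zero and is bounded by $e^{-m}$ on $[K^{-2},1]$. The extremal property of Chebyshev polynomials gives

$$1\le e^{-m}\Big(\frac{K+1}{K-1}\Big)^Q\le e^{-m+3Q/K}<1,$$

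a contradiction. □

### 3.2. The Hard Instance and Well-posedness of Its Error Rule.

Take independent layers $B_j=G_j^TDG_j$, $j=1,\dots,d$, and set

$$\mu_j=\tfrac12\big(\eta L^{-13}K^{-\iota}\big)^{j-1},\qquad A_j=\sum_{i=j}^d\mu_iB_i,\qquad A=A_1+\mu_{d+1}I,$$

with $A_{d+1}=0$. We also use the constants

$$\ell_j=\eta L^{-9}/\mu_{j+1}\ge1,\qquad \nu=\eta/L^3,\qquad b_j=2(d-j)+1<2L.$$

Requests will be answered by a hierarchy of routines, in which level $j$ approximates products with $A_j$. Time is measured in calls to level 1. For $0\le j\le d$, we divide the first $NR^d$ calls into consecutive *$j$-epochs* of length $NR^j$.

Level $j$ keeps a list of its calls, which is emptied at the start of each $(j-1)$-epoch. The list holds the arguments, the answers, and certain *tags*, as the columns of matrices $X_j$, $Y_j$, and $\Gamma_j$. The tags serve to bound the error in a linear combination of stored answers. Coefficient vectors and tags are padded with zeros when needed. For each level $j$ and each $(j-1)$-epoch, we draw in advance an $n\times N$ noise matrix with independent $\mathcal N(0,1/n)$ entries, and we write $\Xi_j$ for the current one.

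> **Algorithm LEVEL$(j,x)$**, as call number $k$ on list $j$
>
> 1. If $j=d$, set $y\leftarrow\mu_dB_dx+\nu\Xi_de_k$ and $g_k\leftarrow(e_k,0,0)$, and go to step 5.
> 2. Let $a$ minimize $\psi(a)=\|\Gamma_{j+1}a\|^2+\ell_j^{-2}\|x-X_{j+1}a\|^2$.
> 3. If $\psi(a)>(b_{j+1}+1)^2$, call LEVEL$(j+1,x)$ and let $a$ be the coordinate vector that selects the new entry.
> 4. Set $r\leftarrow(x-X_{j+1}a)/\ell_j$, $\;y\leftarrow\mu_jB_jx+\nu\Xi_je_k+Y_{j+1}a$, and $g_k\leftarrow(e_k,r,\Gamma_{j+1}a)\in\mathbb R^{N+n+N}$.
> 5. Let $\gamma$ be the last column of the triangular factor, with positive diagonal, in the QR factorization of $[g_1,\dots,g_k]$. Round its entries toward zero to multiples of $1/(4LN)$.
> 6. Append $x$, $y$, and $\gamma$ to $X_j$, $Y_j$, and $\Gamma_j$, and return $y$.

A request $w=0$ is answered by zero. For $w\ne0$, we compute

$$x=2^iw/\|w\|,\qquad y=\text{LEVEL}(1,x)+\mu_{d+1}x\tag{3.4}$$

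for $i=0,1,\dots$, until $\|y\|\ge1$ or $i=3L-1$. The answer is $2^{-i}\|w\|y$.

Suppose now that a reliable solver has $T\le R^d/(9L)$. Our *experiment* runs it on $c=-e_1,\dots,-e_{3N}$ in turn. Each run starts from $z_0(A)$ and has an independent seed, while the clock and the lists carry over between runs. At most $9NLT\le NR^d$ calls are made to level 1.

We say that *overflow* occurs if a list with $j\ge2$ has $N$ entries when a call to level 1 ends. From then on, all requests are answered exactly, including one in progress. No list ever has more than $N$ entries.

Let $\bar G$ be the matrix obtained by stacking $G_1,\dots,G_d$. Let $\mathcal G$ be the event that

- the singular values of $\bar G$ lie in $[3/4,5/4]$;
- $\|\bar G[e_1,\dots,e_{3N}]\|\le0.3$;
- every noise matrix has norm at most $2$.

A standard Gaussian $a\times b$ matrix with $a\le b$ has all singular values within $\sqrt a+u$ of $\sqrt b$, except with probability $2e^{-u^2/2}$ [7, Theorem II.13]. The matrix $\bar G$ has $4pMd=O(n/\sqrt L)$ rows, we have $N\le n/K$, and there are at most $Le^L=e^{o(n)}$ noise matrices. Hence $\mathbb P(\mathcal G)=1-o(1)$.

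**Lemma 3.6.** *On $\mathcal G$, the following hold.*

*(a) $A$ is a nonsingular symmetric member of $\mathcal A(n,\kappa)$, it is positive definite if $\iota=2$, and $\|A_j\|\le2\mu_j$.*

*(b) Let $X$ have $N$ columns $x$, each with $\|Ax\|\le3$. If at least $2m$ singular values of $X$ are at least $\ell_j/(2\sqrt L)$, then the range of $X$ contains a near-null space of $G_j$.*

*Proof.* We have $A_1=\bar G^T\operatorname{diag}(\mu_1D,\dots,\mu_dD)\bar G$, and similarly for $A_j$. So $\|A_j\|\le\frac{25}{16}\mu_j$, and the nonzero eigenvalues of $A_1$ have modulus at least $\frac9{16}\mu_dK^{-\iota}\ge2\mu_{d+1}$. Since $\mu_{d+1}\ge1/\kappa$, this gives (a). It also gives

$$\|Ax\|\ge\tfrac12\|A_1x\|\ge\tfrac13\mu_jK^{-\iota}\|G_jx\|.\tag{3.5}$$

In (b) we have $\|AX\|_F^2\le9N$, so at most $m$ singular values of $AX$ exceed $3L^{3/2}$. Intersecting two singular subspaces, we find an $m$-dimensional space of vectors $u$ with $\|AXu\|\le3L^{3/2}\|u\|$ and $\|Xu\|\ge\ell_j\|u\|/(2\sqrt L)$. For $x=Xu$, (3.5) yields

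$$\|G_jx\|\le\frac{18L^2K^\iota}{\mu_j\ell_j}\|x\|=18L^{-2}\|x\|\le\frac{\omega}{300}\|x\|.\qquad\square$$

The next lemma shows that errors do not grow geometrically as answers pass up through the levels.

**Lemma 3.7.** *Every tag on list $j$ has norm at most $b_j$, and $\|\Gamma_ju\|\ge\frac34\|u\|$ for all $u$. For call number $k$ on this list,*

$$y-A_jx=\sum_{i=j}^d\big(\nu\,\Xi_iu_i-\ell_iA_{i+1}r_i\big),\tag{3.6}$$

*where $u_j=e_k$, $\sum_i\|u_i\|\le3L^2$, and $\sum_i\|r_i\|\le3L^2$. The vectors $u_i$ and $r_i$ are determined before $\Xi_je_k$ is used.*

*Proof.* The bound on the tags follows by downward induction on $j$. Indeed, $\psi(a)\le(b_{j+1}+1)^2$ after step 3, and $\|\gamma\|^2\le\|g_k\|^2=1+\psi(a)\le b_j^2$.

Let $\mathsf C_i$ and $\mathsf R_i$ collect the vectors $a$ and $r$ of the calls on list $i$, with both zero for $i=d$. Rounding changes the triangular factor by at most $1/(4L)$ in norm, and the singular values of the unrounded factor are at least one. Hence

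$$\|u\|^2+\|\mathsf R_iu\|^2+\|\Gamma_{i+1}\mathsf C_iu\|^2\le\big(1-\tfrac1{4L}\big)^{-2}\|\Gamma_iu\|^2.\tag{3.7}$$

This includes the lower bound on $\Gamma_i$.

List $i+1$ is emptied only when list $i$ is. By step 4, the errors $E_i=Y_i-A_iX_i$ therefore satisfy

$$E_iu=\nu\,\Xi_iu-\ell_iA_{i+1}\mathsf R_iu+E_{i+1}\mathsf C_iu.$$

This gives (3.6) with $u_{i+1}=\mathsf C_iu_i$ and $r_i=\mathsf R_iu_i$. Iterating (3.7) gives

$$\sum_i(\|u_i\|^2+\|r_i\|^2)\le\big(1-\tfrac1{4L}\big)^{-2L}b_j^2\le8L^2,$$

and the Cauchy–Schwarz inequality completes the proof. □

**Lemma 3.8.** *On $\mathcal G$, every answer satisfies* (2.1)*, and every call to any level has $\|Ax\|\le3$.*

*Proof.* By (3.6) and Lemma 3.6(a), each $y$ in (3.4) satisfies

$$\|y-Ax\|\le6L^2\nu+6\eta L^{-7}\le\eta/2.$$

For $i=0$ we have $\|Ax\|\le1$. The argument is doubled only when $\|y\|<1$, and then $\|Ax\|<3/2$. So $\|Ax\|\le3$ always, and deeper calls use the same arguments.

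Since $2^{3L-1}/\kappa\ge2$, the loop ends with $\|y\|\ge1$. At that point $\|Ax\|\ge1/2$, which gives (2.1). □

### 3.3. Global Analysis of the Experiment.

We show that overflow is unlikely. In its absence, each level is called at most $N$ times over a period $R$ times as long as that of the level above. The first step is to see what a full list contains.

**Lemma 3.9.** *On $\mathcal G$, if $1\le j<d$ and list $j+1$ has $N$ entries, then the range of $X_{j+1}$ contains a near-null space of $G_j$.*

*Proof.* Let $X$ and $\Gamma\in\mathbb R^{k\times k}$ describe the first $k$ entries. The minimum of $\psi$ is then $x^T\Sigma_k^{-1}x$, where

$$\Sigma_k=\ell_j^2I+X(\Gamma^T\Gamma)^{-1}X^T.$$

Adding an entry cannot increase this minimum, so $\Sigma_k\succeq\Sigma_{k-1}$. Write $b=b_{j+1}$. At the argument of entry $k$, the minimum exceeds $(b+1)^2$ before the entry is added and is at most $b^2$ afterward. Hence

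$$\det\Sigma_k/\det\Sigma_{k-1}\ge(1+1/b)^2\ge e^{1/L}.$$

Using $\|\Gamma^{-1}\|^2\le2$, we conclude that

$$N/L\le\sum_{i=1}^N\ln\big(1+2\sigma_i(X_{j+1})^2/\ell_j^2\big).$$

The singular values below $\ell_j/(2\sqrt L)$ contribute at most $N/(2L)$ in total. The columns have norm at most $3\kappa$ by Lemma 3.8, so every other singular value contributes at most $\ln(1+18N\kappa^2)\le3L$. There are thus at least $N/(6L^2)\ge2m$ of them, and Lemma 3.6(b) applies. □

We would like to apply Lemma 3.5 to $B_j$ over one $j$-epoch, after guessing the solver's state. The obstacle is that the deeper lists outlive the epoch and hold vectors that depend on $G_j$. Guessing these vectors would be too expensive. We show that it suffices to guess $O(dN^2)$ scalars, because the noise masks the rest of their influence.

**Lemma 3.10.** *The probability that $\mathcal G$ holds and overflow occurs is $o(1)$.*

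*Proof.* Fix $1\le j<d$ and one $j$-epoch. Let $\mathcal E$ be the event that $\mathcal G$ holds and list $j+1$ fills during this epoch. The noise matrices $\Xi_{j+1},\dots,\Xi_d$ do not change during the epoch, and lists $1,\dots,j+1$ are empty at its start.

*Step 1: the deep answers.* Let $x_k$ and $y_k$ be the argument and answer of call $k$ on list $j+1$. In its representation (3.6), round the entries of $u_i$, $i\ge j+2$, to multiples of $1/(NL^6)$, and call the result $\hat u_{ik}$. Then

$$y_k=A_{j+1}x_k+\nu\sum_{i\ge j+2}\Xi_i\hat u_{ik}+\nu(\Xi_{j+1}e_k+h_k),\tag{3.8}$$

where

$$h_k=\sum_{i\ge j+2}\Xi_i(u_i-\hat u_{ik})-\nu^{-1}\sum_{i\ge j+1}\ell_iA_{i+1}r_i.$$

On $\mathcal G$ we have $\|h_k\|\le L^{-4}+6L^{-4}$. Redefine $h_k$ as zero if the call does not occur or if $\|h_k\|>7L^{-4}$. The experiment is defined without reference to $\mathcal G$, so $h_k$ does not depend on columns $k,\dots,N$ of $\Xi_{j+1}$. Put $\Xi^*=\Xi_{j+1}+[h_1,\dots,h_N]$.

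*Step 2: a replay.* A *hint* consists of candidate values for

- the preconditioner and the solver's state at the start of the epoch;
- the indices of the current run, request, and doubling step in (3.4);
- the $N$ tags of list $j+1$ and the vectors $\hat u_{ik}$.

Apart from the two states, a hint has $O(LN^2)$ entries, each with $e^{O(L)}$ possible values. By (3.1), there are $e^{o(pm)}$ hints.

Let $\Omega$ denote all layers, noise matrices, and seeds except $G_j$ and the present $\Xi_{j+1}$. Given a hint, $\Omega$, and a matrix $\Xi'$, we can replay the epoch. We run the solver and levels $1,\dots,j$ as prescribed, obtaining each $B_jx$ by an exact product. We answer call $k$ to level $j+1$ by (3.8), with $\Xi'e_k$ in place of $\Xi_{j+1}e_k+h_k$, and we read its tag from the hint. The replay stops at the end of the epoch, after $RN$ products with $B_j$, or when an instruction is undefined.

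Let $\mathcal B$ be the set of triples $(G_j,\Omega,\Xi')$ such that $\|G_j\|\le2$ and, for some hint, the span of the vectors multiplied by $B_j$ contains a near-null space of $G_j$. The pair $(\Omega,\Xi_{j+1})$ is independent of $G_j$. Lemma 3.5 and a union bound over hints therefore give

$$\mathbb P\big((G_j,\Omega,\Xi_{j+1})\in\mathcal B\big)\le e^{o(pm)}\,2Me^{-2pm}\le e^{-pm}.\tag{3.9}$$

On $\mathcal E$, the replay with the true hint and $\Xi'=\Xi^*$ reproduces the experiment through the call in which list $j+1$ fills. The limit of $RN$ products does not cut it short, since the epoch contains $R$ lifetimes of list $j$. Every column of $X_{j+1}$ is also an argument of level $j$. By Lemma 3.9, $\mathcal E$ implies $(G_j,\Omega,\Xi^*)\in\mathcal B$.

*Step 3: a change of measure.* Fix $G_j$ and $\Omega$. The map $\Xi_{j+1}\mapsto\Xi^*$ is triangular, so each $h_k$ is also a function of the first $k-1$ columns of $\Xi^*$. With respect to the Gaussian law of $[\xi_1,\dots,\xi_N]$, the law of $\Xi^*$ thus has density

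$$\exp\Big(n\sum_k\big(h_k^T\xi_k-\tfrac12\|h_k\|^2\big)\Big).$$

Integrating one column at a time, starting with the last, bounds the second moment of this density by $\exp(49nNL^{-8})=e^{o(pm)}$. The Cauchy–Schwarz inequality and (3.9) now give

$$\mathbb P(\mathcal E)\le e^{o(pm)}e^{-pm/2}\le e^{-pm/3}.$$

There are at most $Le^L$ choices of level and epoch, and the result follows. □

On the other hand, successful runs must produce a near-null space for the last layer.

**Lemma 3.11.** *On $\mathcal G$, suppose that $\|Av_i-e_i\|\le1/2$ for $N$ indices $i\le3N$. Then the span of these $v_i$ contains a near-null space of $G_d$.*

*Proof.* Let $X$ and $E$ have these $v_i$ and $e_i$ as columns, and let $\Pi$ be the orthogonal projector onto the null space of $\bar G$. Then $\|(I-\Pi)E\|=\|\bar G^+\bar GE\|\le0.4$, so all singular values of $\Pi E$ exceed $0.9$. Moreover,

$$\mu_{d+1}\Pi X=\Pi E+\Pi(AX-E).$$

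Since $\|AX-E\|_F^2\le N/4$, at most $4N/9$ singular values of $AX-E$ exceed $3/4$. Hence at least $5N/9\ge2m$ singular values of $X$ are at least $0.15/\mu_{d+1}\ge\ell_d$. Lemma 3.6(b) applies. □

**Proposition 3.12.** *Under Assumption 3.2, every solver with storage $S$ that is reliable on the class corresponding to $\iota$ has $T\ge(K/L^6)^d$.*

*Proof.* Otherwise $T\le R^d/(9L)$, and we may run the experiment. Condition on layers and noise matrices for which $\mathcal G$ holds, and on the seeds of earlier runs. By Lemma 3.8, the next run is subject to an error rule, so it succeeds with probability at least $2/3$. By Markov's inequality, at least $N$ of the $3N$ runs succeed with conditional probability at least $1/2$ given $\mathcal G$.

By Lemmas 3.10 and 3.11, the following event then has probability at least $1/2-o(1)$: $\mathcal G$ holds, there is no overflow, and the span of the outputs contains a near-null space of $G_d$.

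Now fix $z_0$ and all random variables other than $G_d$. An experiment without overflow can be carried out with at most $RN$ exact products with $B_d$. Add one such product for each of the $3N$ outputs. By (3.1), Lemma 3.5, and a union bound over $z_0$, the event above has probability at most $2^S\cdot2Me^{-2pm}=o(1)$. This is a contradiction. □

It remains to choose $K$ and $d$.

*Proof.* (Theorem 3.1) Let $u=L/\eta\ge2$ and $a=\lceil40/\epsilon\rceil$, and take $C\ge4a/\epsilon$. Set

$$K=u^a,\qquad d=\Big\lfloor\frac{\ln\kappa}{(\iota a+14)\ln u}\Big\rfloor.$$

Since $\kappa\ge u^C$, we have $d\ge1$. Since $n\ge u^C\ge2^C$, Assumption 3.2 holds once $C$ is large enough. Proposition 3.12 gives

$$T\ge u^{(a-6)d}\ge u^{-a}\kappa^{(a-6)/(\iota a+14)}\ge\kappa^{-\epsilon/4}\,\kappa^{(1-\epsilon/2)/\iota}\ge\kappa^{(1-\epsilon)/\iota}.\qquad\square$$

## 4. Complete Optimization Methods and Exact Products.

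The global theory in [6] asks only for Cauchy decrease in the normal step, which is cheap to obtain. The next result shows that many cheap steps cannot reduce the total cost. It applies to any method for (1.1) that has the form in Definition 2.1, knows $f$, and may also request values $c(x)$ with relative error at most $\eta$.

**Corollary 4.1.** *Assume the conditions of Theorem 3.1, with a larger $C$. Suppose that, for all constraints $c(x)=c_0+Ax$ with $\|c_0\|=1$ and nonsingular $A\in\mathcal A(n,\kappa)$, and for all admissible errors, such a method returns $x$ with $\|c(x)\|\le1/2$ with probability at least $2/3$. Then it needs at least $\kappa^{1-\epsilon}$ products and evaluations in the worst case.*

*Proof.* Simulate the method with products of accuracy $\eta/12$, answering an evaluation by $c_0+y$ with $y\approx Ax$. The error is at most $\frac\eta{12}(1+\|c(x)\|)$. If $\|c_0+y\|\le3/8$, then $\|c(x)\|\le1/2$, and we stop and output $x$. Recording the stopping time takes $O(L)$ bits when the cost is below $\kappa$. Otherwise $\|c(x)\|\ge1/4$, and the relative error is at most $\eta$.

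We obtain a solver that is reliable on nonsingular matrices. These are the only ones used in the proof of Theorem 3.1. □

A single layer needs no errors to hide it, and so it yields a bound for exact products.

**Theorem 4.2.** *Let $n$ be sufficiently large, $S\ge n$, and $\varkappa=\min\{\kappa,n^2/S\}\ge L^{24}$. Consider a solver that has exact products, unlimited working storage, and a preconditioner of $S$ bits. If it is reliable on the symmetric matrices in $\mathcal A(n,\kappa)$, then $T\ge\varkappa/L^{18}$.*

*Proof.* Build $A$ as in §3.2 with $\iota=d=1$, $K=\varkappa/L^{14}$, and the parameter $\eta$ set to one. Assumption 3.2 holds. Suppose that $T<K/L^4$, and run the solver with exact products on $-e_1,\dots,-e_{3N}$. As before, with probability at least $1/2-o(1)$, the event $\mathcal G$ holds and the span of the outputs contains a near-null space of $G_1$.

Given $z_0$ and the seeds, the runs and their outputs account for at most $3N(T+1)<mK/3$ products with $B_1$. By Lemma 3.5, that event has probability at most $2^S\cdot2Me^{-2pm}=o(1)$, a contradiction. □

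The quantity $n^2/S$ is the natural one here, as the following construction shows. It counts real numbers rather than bits. The same tradeoff appears in block Krylov methods for exact linear algebra [9], and the spectral device is an instance of Thompson's theory of low-rank perturbations [21].

**Proposition 4.3.** *For every $A\in\mathbb R^{t\times n}$ with $t\le n$ and every $1\le k\le n$, there are $O(nk)$ real numbers from which $A^+c$ can be computed, for any $c$, with $2\lceil n/k\rceil+1$ exact products.*

*Proof.* Let $\lambda_1\le\dots\le\lambda_r$ be the positive eigenvalues of $H=AA^T$, and put $\theta_i=\lambda_{\min\{ik,r\}}$. For each $l\le k$, we have $\lambda_l\le\theta_1\le\lambda_{l+k}\le\theta_2\le\cdots$.

Any spectrum that interlaces another in this way is produced by a positive semidefinite rank-one update [21]. Apply such an update on the span of the eigenvectors for $\lambda_l,\lambda_{l+k},\dots$, once for each $l$. This gives $\hat H=H+UU^T$, where $U$ has at most $k$ columns. The matrix $\hat H$ has the same range as $H$ and at most $\lceil n/k\rceil$ distinct positive eigenvalues.

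Thus $\hat H^+=P(\hat H)$ for a polynomial $P$ of degree at most $\lceil n/k\rceil$. Also $H^+-\hat H^+=VV^T$, where $V$ has at most $k$ columns. Store $U$, $V$, and $P$, and evaluate $A^+c=A^T(P(\hat H)+VV^T)c$. □

## 5. Conclusion.

We have determined the worst-case cost of a normal step with inexact products, up to an arbitrarily small change in the exponent of $\kappa$. For a small fixed relative error, and in the range of Theorem 3.1, a method with nearly linear storage is essentially as good as any method whose storage falls short of $n^2$ by a sufficiently large polylogarithmic factor. In this model, a compact preconditioner that improves the exponent must rely on structure beyond the condition number, such as that of a particular differential operator.

The results have several limits. They are asymptotic, the constants are large, and the hard Jacobians are dense. Theorem 3.1 uses errors that depend on earlier requests, and it requires $\kappa$ to exceed a power of $1/\eta$. It makes no claim about independent random errors, or about ordinary rounding errors with $\kappa\eta\ll1$. Theorem 4.2 applies in those settings, but its bound is smaller. Since Proposition 4.3 counts real numbers, we do not know whether the bound $n^2/S$ can be attained with $S$ bits.
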